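\documentclass[oneside,reqno,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{question}[thm]{Question}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\setlist[enumerate,1]{label=\textup{(\roman*)},itemsep=4pt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title[Feature selection over convex sets of p.d. kernels]{Optimal feature selection over convex sets of positive definite kernels: exact solutions and sharp approximation constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

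\begin{abstract}
Jorgensen, Song and Tian proposed to choose a positive definite (p.d.) kernel from a convex set $C$ so as to maximize the squared RKHS norm of the regularized regression function, and they studied a simplex of Mercer kernels. We treat this non-concave problem for all bounded convex sets. If the kernel operators have norm at most $\kappa$ times the regularization parameter, an explicit concave program solves it within the factor
\[
\gamma(\kappa)=\frac{\big(\kappa+\sqrt{\kappa^{2}+16\kappa+16}\,\big)^{4}}{256\,(1+\kappa)^{3}},
\]
and every smaller factor is NP-hard, already for polytopes of kernels of trace one. We also find the exact constant for kernels with a common eigenbasis. If $C$ is closed downwards in an algebra of operators, nothing is lost: every stationary kernel is optimal, and the optimal fit is unique. This yields the optimal Mercer kernel, correcting the earlier formula, and the optimal kernel of bounded trace for a conditional mean embedding.
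\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Regression with a positive definite (p.d.) kernel $K$ and a regularization parameter $\alpha>0$ assigns to training data $\varphi$ a feature $f^{\varphi,K}$ in the reproducing kernel Hilbert space (RKHS) $\mathscr{H}_K$. Jorgensen, Song and Tian \cite{JST} let $K$ vary in a convex set $C$, and ask for the kernel of largest \emph{variance} $V(K)=\|f^{\varphi,K}\|_{\mathscr{H}_K}^2$. Their Theorem 3.4 deals with one such set, the Mercer kernels of trace one with a prescribed eigenbasis. (Numbers in \cite{JST} refer to the arXiv version.) They suggest that the method extends to other convex sets, and in their Theorem 5.7 they pose the same problem for \emph{conditional mean embeddings} (CME). The obstacle is that $V$ is not concave in $K$. This separates the problem from classical kernel learning \cite{LCB,MP,AEP}, where one minimizes the regularized error, a convex function of $K$. For CME as regression we refer to \cite{GLB}, and for later work on orderings of kernels and feature spaces, to \cite{JT}.

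Our main result determines how well the problem can be solved on a general convex set. Suppose that the integral operators of the kernels in $C$ have norm at most $\kappa\alpha$. We give a concave function $G$ with $G\le V\le\gamma(\kappa)G$, where
\begin{equation}\label{eq:gamma}
\gamma(\kappa)=\frac{\big(\kappa+\sqrt{\kappa^{2}+16\kappa+16}\,\big)^{4}}{256\,(1+\kappa)^{3}};
\end{equation}
see Theorem \ref{thm:G}. On polytopes of kernels, every approximation factor above $\gamma(\kappa)$ is then achieved in polynomial time, and we prove that every factor below $\gamma(\kappa)$ is NP-hard (Theorem \ref{thm:main}). For kernels with a common eigenbasis, the exact threshold is instead
\begin{equation}\label{eq:gamma0}
\gamma_0(\kappa)=1\quad(\kappa\le2),\qquad
\gamma_0(\kappa)=\frac{\kappa(\kappa+4)^3}{16(1+\kappa)^3}\quad(\kappa>2).
\end{equation}
We also single out a class of convex sets, which we call \emph{solid}, where the problem becomes concave after a change of variable. This leads to the complete solution of the problem in \cite[Theorem 3.4]{JST}, whose stated optimality condition needs correction (Theorem \ref{thm:mercer}, Example \ref{exa:corr}). It also solves the CME problem over all scalar kernels of trace at most one, with no basis prescribed (Theorem \ref{thm:cme}).

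Several of our tools come from earlier work. The passage between operator monotonicity of $g(x)/x$ and operator convexity of $g$, which guides Section \ref{sec:arb}, is that of Hansen and Pedersen \cite{HP}. Concave envelopes are a standard device for separable problems \cite{FS}. Our hardness proof encodes a two-prover game by linear constraints on probability vectors, an idea used for quadratic programming in \cite{FL,BR}, and its blocks are indexed as in the long code \cite{BGS}. The principle that a gap example for a relaxation should give a matching hardness result is familiar from \cite{Rag}; see \cite{BFF} for tight ratios in concave coverage problems, and \cite{PKQA} for a recent Label Cover reduction which also rounds projected masses.

\section{\label{sec:over}Overview}

Fix a $\sigma$-finite measure $\mu$ on a set $X$, a function $\varphi\in L^2(\mu)$, and $\alpha>0$. Hilbert spaces are separable, and inner products are linear in the second variable. We consider measurable p.d. kernels $K$ for which the natural map $T_K:\mathscr{H}_K\to L^2(\mu)$ is bounded. The operator
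\[
A_K=T_KT_K^*,\qquad (A_K\psi)(x)=\int K(x,y)\psi(y)\,\mu(dy),
\]
is positive and depends linearly on $K$. The minimizer of $\|\varphi-T_Kf\|^2+\alpha\|f\|_{\mathscr{H}_K}^2$ is $f^{\varphi,K}=T_K^*(\alpha+A_K)^{-1}\varphi$; see \cite[Lemma 2.2]{JST}. Hence
\begin{equation}\label{eq:V}
V(K)=\langle\varphi,A_K(\alpha+A_K)^{-2}\varphi\rangle
=\frac1\alpha\langle\varphi,h(A_K/\alpha)\varphi\rangle,\qquad h(x)=\frac{x}{(1+x)^2}.
\end{equation}
We call $T_Kf^{\varphi,K}=\varphi-\alpha(\alpha+A_K)^{-1}\varphi$ the \emph{fit} of $K$. Since the variance and the fit depend only on $A_K$, we identify $K$ with $A_K$, and write $V(A)$ as well as $V(K)$. Weak compactness refers to the weak operator topology.

\begin{question}
Let $C$ be a nonempty convex set of p.d. kernels.
\begin{enumerate}
\item When can the maximizers of $V$ on $C$ be described exactly?
\item In general, how close to $\sup_CV$ can one come by concave maximization, or by any efficient method?
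\end{enumerate}
\end{question}

\begin{defn}
Let $\kappa>0$. The set $C$ is \emph{$\kappa$-bounded} if $\|A_K\|\le\kappa\alpha$ for all $K\in C$.
\end{defn}

For instance, $\tr A_K=\int K(x,x)\,\mu(dx)$, and any set of kernels of trace at most one is $\kappa$-bounded with $\kappa=1/\alpha$.

We shall use an exact expansion of $V$.

\begin{lem}\label{lem:exp}
Let $A_0,A$ be bounded positive operators. Put
\begin{gather*}
\Delta=A-A_0,\qquad R_0=(\alpha+A_0)^{-1},\qquad R=(\alpha+A)^{-1},\\
u_0=R_0\varphi,\qquad u=R\varphi,\qquad z_0=(\alpha-A_0)R_0u_0 .
\end{gather*}
The derivative of $V$ at $A_0$ is $V'(A_0)[Y]=\re\langle z_0,Yu_0\rangle$, and
\begin{equation}\label{eq:exp}
V(A)-V(A_0)=V'(A_0)[\Delta-\Delta R\Delta]-\alpha\|u-u_0\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Since $AR^2=R-\alpha R^2$, we have
\begin{equation}\label{eq:Vu}
V(A)=\langle\varphi,u\rangle-\alpha\|u\|^2 .
\end{equation}
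Therefore $V(A)-V(A_0)=\re\langle\varphi-2\alpha u_0,u-u_0\rangle-\alpha\|u-u_0\|^2$. The resolvent identity, used twice, gives
\begin{equation}\label{eq:res}
R-R_0=-R\Delta R_0=-R_0(\Delta-\Delta R\Delta)R_0 .
\end{equation}
As $R_0(2\alpha u_0-\varphi)=z_0$, we obtain
\[
V(A)-V(A_0)=\re\langle z_0,(\Delta-\Delta R\Delta)u_0\rangle-\alpha\|u-u_0\|^2 .
\]
The right-hand side is $\re\langle z_0,\Delta u_0\rangle+O(\|\Delta\|^2)$, and both assertions follow.
\end{proof}

The second criterion of \cite{JST}, the squared norm of the feature in the ambient space $\mathscr{H}_K\times L^2(\mu)$ \cite[Lemma 4.3]{JST}, is the case $\beta=\alpha$ of
\[
J_\beta(A)=\langle\varphi,A(\beta+A)^{-1}\varphi\rangle,\qquad\beta>0 .
\]
The next fact is well known \cite{LCB,MP}.

\begin{lem}\label{lem:J}
$J_\beta$ is concave and weakly upper semicontinuous on positive operators.
\end{lem}

\begin{proof}
Completing the square gives $J_\beta(A)=\inf_y\{\|\varphi-\beta y\|^2+\beta\langle y,Ay\rangle\}$. This is an infimum of weakly continuous affine functions of $A$.
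\end{proof}

\section{\label{sec:solid}Optimal feature selections in solid sets}

We study three kinds of convex sets: solid sets in this section, arbitrary $\kappa$-bounded sets in Section \ref{sec:arb}, and polytopes in Section \ref{sec:poly}. By \eqref{eq:Vu}, the variance is a concave function of the resolvent. The following condition makes the set of resolvents convex.

\begin{defn}
Let $\mathscr{A}$ be a norm-closed unital $*$-algebra of operators. A convex set $C$ of positive elements of $\mathscr{A}$ is \emph{solid} (in $\mathscr{A}$) if $A\in C$, $B\in\mathscr{A}$ and $0\le B\le A$ imply $B\in C$.
\end{defn}

The positive operators of trace at most one form a solid set. So do those among them which are diagonal in a given basis, or which commute with a given group of unitaries.

\begin{thm}\label{thm:solid}
Let $C$ be solid and $K_0\in C$. The following are equivalent:
\begin{enumerate}
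\item $K_0$ maximizes $V$ on $C$;
\item $V'(A_{K_0})[A_K-A_{K_0}]\le0$ for all $K\in C$;
\item for all $K\in C$,
\[
V(K)\le V(K_0)-\frac1\alpha\big\|T_Kf^{\varphi,K}-T_{K_0}f^{\varphi,K_0}\big\|^2 .
\]
\end{enumerate}
In that case $K\in C$ is a maximizer if and only if it has the same fit as $K_0$. A maximizer exists whenever $C$ is weakly compact.
\end{thm}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) because $C$ is convex. For $A_0,A\in C$ and $0\le t\le1$, with the notation of Lemma \ref{lem:exp}, set
\[
A_t=\big((1-t)R_0+tR\big)^{-1}-\alpha\in\mathscr{A}.
\]
Since $R_0,R\le\alpha^{-1}$, we have $A_t\ge0$. Operator convexity of the inverse gives $A_t\le(1-t)A_0+tA$. Thus $A_t\in C$. By \eqref{eq:res},
\[
\lim_{t\downarrow0}\frac{A_t-A_0}{t}=-R_0^{-1}(R-R_0)R_0^{-1}=\Delta-\Delta R\Delta
\]
in norm. So (ii), applied to $A_t$, yields $V'(A_0)[\Delta-\Delta R\Delta]\le0$. The two fits differ by $\alpha(u_0-u)$, and (iii) follows from \eqref{eq:exp}. The description of all maximizers follows from (iii) and \eqref{eq:Vu}.

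We have just seen that $\mathscr{R}=\{(\alpha+A)^{-1}:A\in C\}$ is convex. If $C$ is weakly compact, then $C$ is bounded and strongly closed. Inversion is strongly continuous on operators bounded below by a fixed positive constant, so $\mathscr{R}$ is strongly closed. Being convex and bounded, $\mathscr{R}$ is weakly compact. The function $R\mapsto\langle\varphi,R\varphi\rangle-\alpha\|R\varphi\|^2$ is weakly upper semicontinuous, so it attains its maximum on $\mathscr{R}$.
\end{proof}

We now apply this to Mercer kernels. Put $w(t)=0$ for $0\le t\le1$. For $t>1$, let $w(t)$ be the root in $(0,1)$ of $(1+w)^3=t(1-w)$, that is,
\[
w(t)=2\sqrt{t/3}\,\sinh\Big(\tfrac13\operatorname{arsinh}\sqrt{27/t}\Big)-1 .
\]
The function $w$ is continuous, and increases strictly from $0$ to $1$ on $[1,\infty)$. Since $h'(x)=(1-x)/(1+x)^3$, we have $t\,h'(w(t))=\min(t,1)$.

\begin{defn}\label{def:lam}
Let $(c_i)_{i\in I}$ be a summable family of positive numbers, with $n=|I|\in\{1,2,\dots,\infty\}$. If $n\alpha\le1$, put $\nu=0$ and $\lambda_i^*=\alpha$. If $n\alpha>1$, put
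\begin{equation}\label{eq:lam}
\lambda_i^*=\alpha\,w(c_i/\nu),\qquad\text{where $\nu>0$ is determined by }\sum_{i\in I}\lambda_i^*=1 .
\end{equation}
\end{defn}

Only finitely many $c_i$ exceed a given $\nu>0$. So the sum in \eqref{eq:lam} is continuous in $\nu$, and it decreases strictly from $n\alpha$ to $0$ on $(0,\max c_i]$. Thus $\nu$ exists and is unique. In both cases only finitely many $\lambda_i^*$ are nonzero, and
\begin{equation}\label{eq:kkt}
c_i\,h'(\lambda_i^*/\alpha)=\min(c_i,\nu),\qquad\sum_{i\in I}\min(c_i,\nu)\lambda_i^*=\nu .
\end{equation}

\begin{thm}\label{thm:mercer}
Let $\{e_i\}_{i\in\mathbb{N}}$ be an orthonormal basis (ONB) in $L^2(\mu)$, let $\varphi\ne0$, and put $c_i=|\langle e_i,\varphi\rangle|^2$ and $I=\{i:c_i>0\}$. Among the kernels
\[
K(x,y)=\sum\lambda_ie_i(x)\overline{e_i(y)},\qquad\lambda_i\ge0,\quad\sum\lambda_i=1,
\]
the variance attains its maximum. It does so exactly when $\lambda_i=\lambda_i^*$ for all $i\in I$. If $|I|\alpha\ge1$, the maximizer is unique and has finite rank.
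\end{thm}

\begin{proof}
First allow $\sum\lambda_i\le1$. This gives a solid set in the algebra of diagonal operators. Let $A_0$ have the entries $\lambda_i^*$ on $I$, and $0$ elsewhere. For selfadjoint diagonal $Y$, Lemma \ref{lem:exp} and \eqref{eq:kkt} give
\begin{equation}\label{eq:der}
V'(A_0)[Y]=\alpha^{-2}\sum_{i\in I}\min(c_i,\nu)\langle e_i,Ye_i\rangle .
\end{equation}
For $Y\ge0$ with $\tr Y\le1$, this is at most $\nu/\alpha^2$, and equality holds at $Y=A_0$. By Theorem \ref{thm:solid}, the maximizers are the operators with the same fit as $A_0$, that is, those with $\lambda_i=\lambda_i^*$ on $I$.

If $|I|\alpha\ge1$, then $\sum\lambda_i^*=1$, so $A_0$ is the only maximizer. Otherwise $I$ is finite, and the remaining trace $1-|I|\alpha$ can be put on indices outside $I$. In both cases the maximum is attained at trace one.
\end{proof}

\begin{example}\label{exa:corr}
Let $\alpha=6/5$ and $c=(243,128,0,0,\dots)$. Then $\nu=36$, because $w(27/4)=1/2$ and $w(32/9)=1/3$. The unique maximizer is $\lambda=(3/5,2/5,0,\dots)$. The numbers $\lambda_i/(\alpha+\lambda_i)^2$, $i=1,2$, have ratio $32/27\neq c_1/c_2$. So the condition $\lambda_i/(\alpha+\lambda_i)^2=\xi c_i$ of \cite[(3.9)]{JST} fails at the maximizer.

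The cubic equation for $w$ does appear in \cite[Corollary 3.5]{JST}, as the interior Lagrange condition in finite dimensions. Theorem \ref{thm:mercer} adds the cutoff at $\nu$, global optimality, and the infinite-dimensional case.
\end{example}

\section{\label{sec:arb}Optimization in an arbitrary convex set}

Without solidity, the curve $A_t$ used above may leave $C$. We shall instead compare $V$ with a concave function of the kernel itself.

Given $\kappa>0$, define $a,b>0$ by
\begin{equation}\label{eq:ab}
ab=1+\kappa,\qquad b-a=\kappa/2 .
\end{equation}
Then $b=\frac14\big(\kappa+\sqrt{\kappa^2+16\kappa+16}\big)$, and
\begin{equation}\label{eq:ab2}
1<a<b<1+\kappa,\qquad a(b+2)=2b+1,\qquad\gamma(\kappa)=b/a^3 .
\end{equation}
In terms of $a\in(1,2)$,
\begin{equation}\label{eq:par}
b=\frac{2a-1}{2-a},\qquad\kappa=\frac{2(a^2-1)}{2-a},\qquad\gamma(\kappa)=1+\frac{(a-1)^3(a+1)}{a^3(2-a)}>1 .
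\end{equation}

\begin{lem}\label{lem:q}
Let $\gamma=\gamma(\kappa)$ and
\begin{equation}\label{eq:q}
q(x)=\frac{2b-x}{b\,(2+(b+2)x)}
=\frac{2(b+1)^2}{b(b+2)^2}\Big(x+\frac{2}{b+2}\Big)^{-1}-\frac1{b(b+2)} .
\end{equation}
Then
\[
q(x)\le(1+x)^{-2}\le\gamma\,q(x),\qquad0\le x\le\kappa .
\]
Equality holds on the left at $x=0$ and $x=b-1$, and on the right at $x=a-1$ and $x=\kappa$.
\end{lem}

\begin{proof}
It suffices to check the identities
\begin{align*}
1-(1+x)^2q(x)&=\frac{x\,(1+x-b)^2}{b\,(2+(b+2)x)},\\
\gamma(1+x)^2q(x)-1&=\frac{(1+x-a)^2(\kappa-x)}{a^3\,(2+(b+2)x)} .
\end{align*}
With $y=1+x$ and denominators cleared, they read
\begin{align*}
b\big((b+2)y-b\big)-y^2(2b+1-y)&=(y-1)(y-b)^2,\\
y^2(2b+1-y)-a^3\big((b+2)y-b\big)&=(y-a)^2(ab-y).
\end{align*}
The first holds for every $b$. The second follows by comparing coefficients and using $a(b+2)=2b+1$.
\end{proof}

The four points of equality produce an extremal example. For a positive semidefinite matrix $M$ and a vector $\psi$, write $V_\psi(M)=\langle\psi,h(M)\psi\rangle$. This is the variance of the kernel $M$ on a finite set with counting measure, for the data $\psi$ and $\alpha=1$.

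\begin{lem}\label{lem:gap}
Let $1\le\rho<\gamma(\kappa)$. There are rational symmetric $4\times4$ matrices $M_\pm$ with $0\le M_\pm\le\kappa$, and $\psi\in\mathbb{Q}^4$, such that
\[
V_\psi(M_+)=V_\psi(M_-)>\rho\,V_\psi\Big(\frac{M_++M_-}{2}\Big)>0 .
\]
\end{lem}

\begin{proof}
Let $A=\operatorname{diag}(a-1,\kappa)$. By \eqref{eq:ab2}, there is a unit vector $e\in\mathbb{R}^2$ with $\langle e,Ae\rangle=b-1$. Put $B=A^{1/2}ee^TA^{1/2}$. Then $B$ has the eigenvalues $0$ and $b-1$, and $A-B$ is positive of rank one. The cases of equality in Lemma \ref{lem:q} give
\[
(1+B)^{-2}=q(B),\qquad(1+A)^{-2}=\gamma\,q(A).
\]
By the second form of $q$ in \eqref{eq:q} and the resolvent identity, $q(B)-q(A)$ has rank one. Take $\xi\neq0$ in its null space. Then
\begin{equation}\label{eq:pair}
\|(1+A)^{-1}\xi\|^2=\gamma\,\|(1+B)^{-1}\xi\|^2 .
\end{equation}

Shrink $B^{1/2}$ and $(A-B)^{1/2}$ by a common factor close to $1$, and then perturb them. This gives rational $2\times2$ matrices $F_1,F_2$, arbitrarily close to $B^{1/2}$ and $(A-B)^{1/2}$, such that $F_1$ is invertible and $F_1F_1^T+F_2F_2^T\le\kappa$. Let $\xi'\in\mathbb{Q}^2$ be close to $\xi$, and put
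\[
F_\pm=\begin{bmatrix}F_1&\pm F_2\end{bmatrix},\qquad M_\pm=F_\pm^TF_\pm,\qquad\psi=(F_1^{-1}\xi',0).
\]
Then $0\le M_\pm\le\kappa$ and $\frac12(M_++M_-)=F_1^TF_1\oplus F_2^TF_2$. For any real matrix $F$, we have $h(F^TF)=F^T(1+FF^T)^{-2}F$. Therefore
\begin{align*}
V_\psi(M_\pm)&=\|(1+F_1F_1^T+F_2F_2^T)^{-1}\xi'\|^2,\\
V_\psi\big(\tfrac12(M_++M_-)\big)&=\|(1+F_1F_1^T)^{-1}\xi'\|^2 .
\end{align*}
By \eqref{eq:pair}, the quotient can be made arbitrarily close to $\gamma$.
\end{proof}

\begin{thm}\label{thm:G}
Let $C$ be a $\kappa$-bounded convex set of p.d. kernels. With $b$ as in \eqref{eq:ab} and $\beta=2\alpha/(b+2)$, set
\begin{equation}\label{eq:G}
G(K)=\frac{2(b+1)^2}{\alpha\,b(b+2)^2}\,J_\beta(A_K)-\frac{\langle\varphi,A_K\varphi\rangle}{\alpha^2\,b(b+2)} .
\end{equation}
\begin{enumerate}
\item $G$ is concave, and $0\le G\le V\le\gamma(\kappa)\,G$ on $C$.
\item If $0\le\varepsilon<1$ and $K_*\in C$ satisfies $G(K_*)\ge(1-\varepsilon)\sup_CG$, then
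\[
V(K_*)\ge\frac{1-\varepsilon}{\gamma(\kappa)}\,\sup_CV .
\]
If $C$ is weakly compact, such a $K_*$ exists with $\varepsilon=0$.
\item For each $1\le\rho<\gamma(\kappa)$, there are data and a $\kappa$-bounded segment of kernels on four points, on which no concave function $\widetilde G$ satisfies $\widetilde G\le V\le\rho\,\widetilde G$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:J}, $G$ is concave and weakly upper semicontinuous. By \eqref{eq:q}, $G(K)=\alpha^{-1}\langle\varphi,g(A_K/\alpha)\varphi\rangle$ with $g(x)=xq(x)$. Lemma \ref{lem:q} gives $0\le g\le h\le\gamma g$ on $[0,\kappa]$. Now (i) follows from the spectral theorem, and (ii) follows from (i) and semicontinuity.

For (iii), take the data $\psi$ and the segment joining $K_\pm=\alpha M_\pm$ from Lemma \ref{lem:gap}. At its midpoint $\bar K$ we would have
\[
V(\bar K)\ge\widetilde G(\bar K)\ge\tfrac12\big(\widetilde G(K_+)+\widetilde G(K_-)\big)\ge V(K_+)/\rho>V(\bar K).\qedhere
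\]
\end{proof}

Thus the two criteria of \cite{JST} are linked. The best possible factor for the variance is obtained from the ambient criterion, taken at the smaller parameter $\beta$ and corrected by a linear term.

\begin{rem}
If $0\le B\le A\le\kappa$, then $q(A)\le q(B)$, and Lemma \ref{lem:q} gives $(1+B)^2\le\gamma(\kappa)(1+A)^2$. By \eqref{eq:pair}, the constant is sharp. When only $B$ is assumed to lie below $\kappa$, the inequality is known with the larger Kantorovich constant $(2+\kappa)^2/(4(1+\kappa))$; see \cite{FINS}.
\end{rem}

Since $\gamma(\kappa)>1$ for every $\kappa>0$, concavity of $V$ fails even for very small kernels. For $\kappa\le2$, this is entirely an effect of non-commutativity, as the next result shows.

\begin{thm}\label{thm:G0}
Let $C$ be a $\kappa$-bounded convex set of kernels which are diagonal in one ONB. There is a concave function $G_0$ on $C$ with $0\le G_0\le V\le\gamma_0(\kappa)G_0$. No smaller constant works for all such sets and all data.
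\end{thm}

\begin{proof}
Here $V=\alpha^{-1}\sum c_ih(\lambda_i/\alpha)$, and $h''(x)=(2x-4)/(1+x)^4$. If $\kappa\le2$, take $G_0=V$. Let $\kappa>2$, put $x_0=1+2/\kappa<2$, and let $\ell$ be the tangent to $h$ at $x_0$. Then
\begin{equation}\label{eq:tan}
(1+x)^2\ell(x)-x=\frac{\kappa^2}{4(1+\kappa)^3}(x-x_0)^2(\kappa-x).
\end{equation}
Indeed, both sides are cubics with a double zero at $x_0$, leading coefficient $h'(x_0)$, and value $1$ at $x=-1$.

The function $\hat h$, equal to $h$ on $[0,x_0]$ and to $\ell$ on $[x_0,\kappa]$, is concave. On $[x_0,\kappa]$, the quantity $\hat h/h-1$ is the right-hand side of \eqref{eq:tan} divided by $x$. It is nonnegative and vanishes at both ends. Its interior critical points satisfy $(2x-\kappa-2)(x+1)=0$. So it is largest at $x_1=1+\kappa/2$, where
\[
\frac{\hat h(x_1)}{h(x_1)}=1+\frac{(\kappa-2)^3(\kappa+2)}{16(1+\kappa)^3}=\gamma_0(\kappa).
\]
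Thus $G_0=(\alpha\gamma_0(\kappa))^{-1}\sum c_i\hat h(\lambda_i/\alpha)$ has the stated properties.

Finally, $\ell$ agrees with $h$ at $x_0$ and $\kappa$. With $\theta=\kappa/(2\kappa+2)$, we get
\begin{equation}\label{eq:gap0}
\theta x_0+(1-\theta)\kappa=x_1,\qquad\theta h(x_0)+(1-\theta)h(\kappa)=\gamma_0(\kappa)\,h(x_1).
\end{equation}
Sharpness follows as in Theorem \ref{thm:G}(iii), with kernels on a single point.
\end{proof}

\section{\label{sec:poly}Polytopes of p.d. kernels}

The constants of Section \ref{sec:arb} are optimal for comparison with concave functions. We now show that, unless $\mathrm{P}=\mathrm{NP}$, they are optimal among all polynomial time methods.

\begin{defn}
Fix a rational $\kappa>0$. A \emph{$\kappa$-instance} consists of a finite set $X$ with counting measure; rational $\varphi$ and $\alpha>0$; a nonempty polytope $P\subset\mathbb{R}^m$, given by rational linear inequalities; and a rational affine map $p\mapsto K_p$ into real symmetric matrices on $X$, such that $0\le K_p\le\kappa\alpha$ for $p\in P$. A \emph{$\rho$-approximation} is a rational point $p\in P$ with
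\[
\rho\,V(K_p)\ge\max_{p'\in P}V(K_{p'}).
\]
\end{defn}

Two known results are needed. The first is the central-cut ellipsoid method \cite[Theorem 3.2.1]{GLS}, run with an exact separation oracle. Given such an oracle for a closed convex set in a ball of radius $r\geq 2$ in $\mathbb{R}^m$, and $0<\delta<1$, it finds either a point of the set or an ellipsoid of volume at most $\delta$ containing it. It runs in oracle-polynomial time in $m$, $\log r$ and $\log(1/\delta)$.

The second concerns \emph{Label Cover}. An instance is a bipartite graph $(U,W,E)$, with finite label sets $\Sigma$ for $U$ and $\Gamma$ for $W$, and a map $\sigma_e:\Sigma\to\Gamma$ for each edge. A labeling satisfies the edge $e=(i,j)$ if $\sigma_e$ sends the label of $i$ to the label of $j$. The PCP theorem and parallel repetition \cite{ALMSS,Raz} give the following. \emph{For each $\varepsilon\in(0,1)$ there are fixed $\Sigma,\Gamma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most $\varepsilon|E|$ edges.}

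\begin{lem}\label{lem:red}
Let $M_1,\dots,M_r$ be rational symmetric $d\times d$ matrices, not necessarily distinct, with $0\le M_k\le\kappa$ and mean $\bar M$. Let $\psi\in\mathbb{Q}^d$ and $\rho\ge1$, and suppose that
\[
v_1:=\frac1r\sum_{k=1}^rV_\psi(M_k)>\rho\,v_0,\qquad v_0:=V_\psi(\bar M)>0 .
\]
Then finding a $\rho$-approximation is NP-hard for $\kappa$-instances in which all $K_p$, $p\in P$, have trace one and are block diagonal with $d\times d$ blocks.
\end{lem}

\begin{proof}
Increasing $\rho$ slightly, we may take it rational. Let $\Lambda$ be a Lipschitz constant of the smooth function $V_\psi$ on the convex hull of the $M_k$, for the Hilbert--Schmidt norm. Put $D=\max_k\|M_k-\bar M\|_{HS}$, and fix $\varepsilon\in(0,1)$ with
\begin{equation}\label{eq:eps}
v_0+\Lambda D\sqrt\varepsilon<v_1/\rho .
\end{equation}

Take a Label Cover instance for this $\varepsilon$. Let $P$ consist of all families of probability vectors $p_i$ on $\Sigma$ ($i\in U$) and $p_j$ on $\Gamma$ ($j\in W$) such that
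\begin{equation}\label{eq:marg}
\sum_{s:\,\sigma_e(s)=t}p_i(s)=p_j(t),\qquad e=(i,j)\in E,\quad t\in\Gamma .
\end{equation}
A labeling which satisfies all edges gives a point of $P$ consisting of point masses. So if $P$ is empty, which is decided by linear programming, there is no such labeling. Assume $P\neq\emptyset$.

For each edge $e=(i,j)$ and each map $\omega:\Gamma\to\{1,\dots,r\}$, set
\[
M_{e,\omega}(p)=\sum_{t\in\Gamma}p_j(t)\,M_{\omega(t)} .
\]
There are $N=|E|\,r^{|\Gamma|}$ such blocks, a constant multiple of $|E|$. Define
\[
K_p=\bigoplus_{e,\omega}M_{e,\omega}(p),\qquad\varphi=\bigoplus_{e,\omega}\psi,\qquad\alpha=1 .
\]
This is a $\kappa$-instance of polynomial size, and
\[
V(K_p)=N\,\mathbb{E}_{e,\omega}V_\psi\big(M_{e,\omega}(p)\big),
\]
where $e$ and $\omega$ are uniform and independent. Note that the random matrices $M_{\omega(t)}$, $t\in\Gamma$, are independent, and each is uniform on the list $M_1,\dots,M_r$.

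If some labeling satisfies all edges, the corresponding point $p$ has $V(K_p)=Nv_1$. Every $\rho$-approximation then has variance at least $Nv_1/\rho$.

Suppose instead that every labeling satisfies at most $\varepsilon|E|$ edges, and let $p\in P$. Label the vertices independently according to $p$. By \eqref{eq:marg}, the edge $(i,j)$ is satisfied with probability $\sum_tp_j(t)^2$. Hence $\mathbb{E}_e\sum_tp_j(t)^2\le\varepsilon$. By independence of the $M_{\omega(t)}$,
\[
\mathbb{E}_{e,\omega}\|M_{e,\omega}(p)-\bar M\|_{HS}^2\le D^2\,\mathbb{E}_e\sum_tp_j(t)^2\le D^2\varepsilon .
\]
By Cauchy--Schwarz and \eqref{eq:eps},
\[
V(K_p)\le N\big(v_0+\Lambda D\sqrt\varepsilon\big)<Nv_1/\rho .
\]
So the variance of a $\rho$-approximation distinguishes the two cases.

Finally, $\tau=\tr K_p=N\tr\bar M$ is positive and independent of $p\in P$. Replacing $(K_p,\alpha)$ by $(K_p/\tau,1/\tau)$ gives a $\kappa$-instance of trace one, and multiplies $V$ by $\tau$.
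\end{proof}

\begin{thm}\label{thm:main}
Fix a rational $\kappa>0$, and $\rho\ge1$.
\begin{enumerate}
\item If $\rho>\gamma(\kappa)$, a $\rho$-approximation for $\kappa$-instances can be computed in deterministic polynomial time.
\item If $\rho<\gamma(\kappa)$, this task is NP-hard, even for kernels of trace one.
\item For instances in which all $K_p$ are diagonal, both statements hold with $\gamma_0(\kappa)$ in place of $\gamma(\kappa)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By \eqref{eq:par}, we may increase $\kappa$ slightly so that $a$ and $b$ are rational and still $\gamma=\gamma(\kappa)<\rho$. Fix a rational $\eta\in(0,1)$ with $\gamma\le(1-\eta)^2\rho$. The concave function $p\mapsto G(K_p)$ and its gradient are now computable exactly in polynomial time at rational points of $P$. Hence, for rational $t$, the set $P_t=\{p\in P:G(K_p)\ge t\}$ has an exact polynomial time separation oracle.

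Passing to the affine hull of $P$, we may assume that $P$ has nonempty interior in $\mathbb{R}^m$. It then lies in a ball of radius $2^{s}$ and has volume at least $2^{-s}$, where $s$ is polynomial in the size of the input. Compute $t_0=\alpha^{-2}\max_P\langle\varphi,K_p\varphi\rangle$ by linear programming. If $t_0=0$, then $V$ vanishes on $P$ and there is nothing to do. Otherwise let $G^*=G(K_{p^*})$ be the maximum of $G$. Since $x/(1+\kappa)^2\le h(x)\le x$ on $[0,\kappa]$,
\[
\frac{t_0}{\gamma(1+\kappa)^2}\le G^*\le t_0 .
\]
So one of the numbers $t=(1-\eta)^kt_0$, with $k$ bounded in terms of $\kappa$ and $\eta$, lies between $(1-\eta)^2G^*$ and $(1-\eta)G^*$. For this $t$, concavity and nonnegativity of $G$ give $P_t\supset(1-\eta)p^*+\eta P$. Thus $P_t$ has volume at least $\eta^m2^{-s}$, and the ellipsoid method finds a point in it. Running the method for each $k$, and keeping the best point $p$ found, we get
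\[
V(K_p)\ge(1-\eta)^2G^*\ge\rho^{-1}\max_PV .
\]

(ii) Apply Lemma \ref{lem:red} to the matrices $M_+,M_-$ of Lemma \ref{lem:gap}.

(iii) For the algorithm, replace $G$ by $G_0$, which is continuously differentiable and piecewise rational with rational coefficients. Hardness is vacuous for $\kappa\le2$. For $\kappa>2$, apply Lemma \ref{lem:red} with $d=1$ and $\psi=1$, to a list containing $x_0$ and $\kappa$ in the rational proportions $\theta$ and $1-\theta$ of \eqref{eq:gap0}.
\end{proof}

\begin{rem}
In Theorem \ref{thm:main}, $\kappa$ is fixed and $\alpha$ is part of the input. Since $\gamma_0(\kappa)\to\infty$, every constant factor is NP-hard when $\kappa$ is unrestricted. This holds already for subpolytopes of a Mercer simplex, in contrast with Theorem \ref{thm:mercer}.
\end{rem}

The polytopes above are given by inequalities, and may have exponentially many vertices. When $C$ is the convex hull of a given list of kernels, the answer is different. The first part of the next proof uses Maurey's sampling argument \cite{Pis}.

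\begin{thm}\label{thm:list}
Let $C=\operatorname{conv}\{K_1,\dots,K_m\}$ be $\kappa$-bounded. For every $k\ge1$, there are indices $j_1,\dots,j_k$ such that
\[
V\Big(\frac{K_{j_1}+\dots+K_{j_k}}{k}\Big)\ge\Big(1-\frac{2\kappa}{k}\Big)\max_CV .
\]
Hence, for $\kappa$-instances given by such a list, every fixed factor $\rho>1$ is achieved in polynomial time. For each rational $\kappa>0$, the factor $1+m^{-11}$ is NP-hard.
\end{thm}

\begin{proof}
Let $A_0=\sum p_jA_{K_j}$ be a maximizer, and let $A$ be the average of $k$ independent samples of $A_{K_j}$, with $j$ drawn from $p$. In the notation of Lemma \ref{lem:exp}, $\mathbb{E}\Delta=0$, and for each fixed vector $y$,
\[
\mathbb{E}\|\Delta y\|^2\le\frac1k\sum_jp_j\|A_{K_j}y\|^2\le\frac{\kappa\alpha}{k}\langle y,A_0y\rangle .
\]
Also $\langle z_0,A_0z_0\rangle\le\langle u_0,A_0u_0\rangle=V(A_0)$, because $(\alpha-A_0)R_0$ is a contraction commuting with $A_0$. Since $\|R\|\le1/\alpha$ and $u-u_0=-R\Delta u_0$, formula \eqref{eq:exp} gives
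\[
V(A_0)-\mathbb{E}V(A)\le\frac1\alpha\,\mathbb{E}\big(\|\Delta z_0\|\,\|\Delta u_0\|+\|\Delta u_0\|^2\big)\le\frac{2\kappa}{k}V(A_0).
\]
This proves the inequality. The algorithm tries all $m^k$ averages.

For hardness, take Lemma \ref{lem:gap} with $\rho=1$, and put $M(t)=\frac{1+t}2M_++\frac{1-t}2M_-$. The rational function $v(t)=V_\psi(M(t))$ is not concave on $[-1,1]$, so $v''(t_*)>0$ at some rational $t_*\in(-1,1)$. Put $x_*=\min(\kappa,1)/2$, and choose positive integers $n_1,n_2$ with $n_1v''(t_*)=-n_2h''(x_*)=:c$.

Given a graph with $m$ vertices and edge set $E\ne\emptyset$, let $\eta=m^{-3}$ and $\alpha=1$. For a probability vector $p$ on the vertices, let $K_p$ be the direct sum, over edges $\{i,j\}$ and both signs, of
\[
n_1\text{ blocks }M\big(t_*\pm\eta(p_i+p_j)\big)\quad\text{and}\quad n_2\text{ blocks }x_*\pm\eta(p_i-p_j),
\]
with data $\psi$ and $1$, respectively. For large $m$, these $K_p$ form a $\kappa$-bounded convex hull of $m$ kernels. By Taylor's formula, with $c'=2n_1v(t_*)+2n_2h(x_*)$,
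\[
V(K_p)=c'|E|+4c\,\eta^2\sum_{\{i,j\}\in E}p_ip_j+O(m^{-10}),
\]
uniformly in $p$. By the Motzkin--Straus theorem \cite{MS}, the maximum of the last sum is $\frac12(1-1/n)$, where $n$ is the clique number. Different clique numbers change the maximum of the middle term by at least $2cm^{-8}$. Since $V=O(m^2)$, a $(1+m^{-11})$-approximation determines $\max V$ up to $O(m^{-9})$. For large $m$ it therefore determines the clique number, which is NP-hard to compute.
\end{proof}

\begin{example}
For $\kappa=5$ we have $a=3/2$, $b=4$ and $\beta=\alpha/3$. Table \ref{tab:const} compares the two thresholds of Theorem \ref{thm:main}.
\end{example}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
kernels & $\kappa\to0$ & $\kappa=2$ & $\kappa=5$ & $\kappa\to\infty$\\
\hline
general: $\gamma$ & $1+\kappa^3/32+O(\kappa^4)$ & $1.041\ldots$ & $32/27$ & $\sim\kappa/16$\\
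\hline
common ONB: $\gamma_0$ & $1$ & $1$ & $135/128$ & $\sim\kappa/16$\\
\hline
\end{tabular}
\medskip
\caption{\label{tab:const}The sharp approximation constants.}
\end{table}

\section{\label{sec:cme}Applications to CME}

Let $\mathsf{X},\mathsf{Y}$ be random variables, let $\mu$ be the law of $\mathsf{X}$, and let $L$ be a measurable p.d. kernel with $\mathbb{E}L(\mathsf{Y},\mathsf{Y})<\infty$. The CME
\[
\pi(x)=\mathbb{E}\big[L(\cdot,\mathsf{Y})\mid\mathsf{X}=x\big]
\]
belongs to $L^2(\mu)\otimes\mathscr{H}_L$. Let $S$ be a $\mathscr{B}(\mathscr{H}_L)$-valued p.d. kernel for which the natural map $T_S:\mathscr{H}_S\to L^2(\mu)\otimes\mathscr{H}_L$ is bounded, and put $A_S=T_ST_S^*$. The problem posed in \cite[Theorem 5.7]{JST} is to maximize
\[
V(S)=\|f^{\pi,S}\|_{\mathscr{H}_S}^2,\qquad f^{\pi,S}=T_S^*(\alpha+A_S)^{-1}\pi .
\]

\begin{cor}\label{cor:cme}
Theorem \ref{thm:solid} and Theorem \ref{thm:G}\textup{(i)--(ii)} hold for convex sets of kernels $S$, with $\pi$ in place of $\varphi$. The constant $\gamma(\kappa)$ is unchanged, whatever the dimension of $\mathscr{H}_L$.
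\end{cor}

\begin{proof}
The operator $A_S$ is positive and linear in $S$, and \eqref{eq:V} holds for it. The proofs use nothing else about the kernels.
\end{proof}

The usual choice is $S(x,y)=K(x,y)I_{\mathscr{H}_L}$ with a scalar kernel $K$, so that $A_S=A_K\otimes I_{\mathscr{H}_L}$. Here we can optimize over the eigenfunctions as well as the eigenvalues. For the convex regularized error, the analogous multi-task problem was solved in \cite{AEP}.

\begin{thm}\label{thm:cme}
Let $\pi\ne0$ have the Schmidt decomposition $\pi=\sum_{i\in I}\sqrt{c_i}\,e_i\otimes y_i$, where $c_i>0$ and the systems $\{e_i\}$, $\{y_i\}$ are orthonormal. Let $\lambda_i^*$ be as in Definition \ref{def:lam}. Among all p.d. kernels with $\int K(x,x)\,\mu(dx)\le1$, the variance $V(KI_{\mathscr{H}_L})$ is maximized by the finite rank kernel
\[
K^*(x,y)=\sum_{i\in I}\lambda_i^*\,e_i(x)\overline{e_i(y)} .
\]
Another such kernel $K$ is a maximizer if and only if $A_Ke_i=\lambda_i^*e_i$ for all $i\in I$. If $|I|\alpha\ge1$, this forces $A_K=A_{K^*}$.
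\end{thm}

\begin{proof}
Every positive trace class operator on $L^2(\mu)$ is of the form $A_K$, with $K$ given by its eigenfunction expansion. So the operators in question are all $Y\otimes I_{\mathscr{H}_L}$ with $Y\ge0$ and $\tr Y\le1$. They form a solid set in $\mathscr{B}(L^2(\mu))\otimes I_{\mathscr{H}_L}$. Since the $y_i$ are orthonormal, Lemma \ref{lem:exp} and \eqref{eq:kkt} give
\[
V'(A_{K^*}\otimes I_{\mathscr{H}_L})[Y\otimes I_{\mathscr{H}_L}]=\alpha^{-2}\sum_{i\in I}\min(c_i,\nu)\langle e_i,Ye_i\rangle\le\nu/\alpha^2,
\]
with equality for $Y=A_{K^*}$. Unlike in \eqref{eq:der}, $Y$ need not be diagonal. By Corollary \ref{cor:cme}, $K^*$ is a maximizer, and $K$ is one exactly when it has the same fit. This means $(\alpha+A_K)^{-1}e_i=(\alpha+\lambda_i^*)^{-1}e_i$, that is, $A_Ke_i=\lambda_i^*e_i$, for all $i\in I$. If $|I|\alpha\ge1$, these eigenvalues sum to $1$, so $A_K$ vanishes on the orthogonal complement of the $e_i$.
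\end{proof}

\end{document}
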